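\documentclass[10pt, conference, letterpaper]{IEEEtran}
\usepackage{amsmath,amsthm,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{fact}[definition]{Fact}

\begin{document}

\title{Distributed Computation of Hamiltonian Cycles in Random Graphs of Polynomial Degree in $O(\log\log^* n)$ Rounds}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a randomized algorithm in the CONGEST model that, for every fixed $0<\delta<1$ and $c>0$, finds a Hamiltonian cycle in $G(n,p)$ with $p=\frac{c\ln n}{n^\delta}$ in $O(\log\log^* n)$ rounds, with probability $1-O(1/n)$. The best earlier bounds were $2^{O(\sqrt{\log n})}$ rounds in general and $O(\log n)$ rounds for $p\ge(\log n)^{3/2}/\sqrt n$. More generally, the algorithm takes $2^{O(\log n/\log(np))}\log\log^* n$ rounds whenever $np\ge 2^{150\sqrt{\log n}}$. For $p\ge 300\ln n/\sqrt n$, a simpler algorithm takes $O(1)$ rounds. Both algorithms use $\tilde O(np)$ memory per node. We also prove that for $np\ge2$ every algorithm with success probability at least $2/3$ needs $\frac{\ln n}{2\ln(np)}-O(1)$ rounds, so the running time has to depend on $\delta$. We do not improve the known upper bound for $\delta=1$.
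\end{abstract}

\section{Introduction}

A Hamiltonian cycle (HC) of a graph is a cycle that contains all of its nodes. Finding one is NP-hard in general, but the problem is tractable on the random graph $G(n,p)$, in which every pair of nodes is an edge independently with probability $p$. This graph is Hamiltonian with probability tending to $1$ once $np-\ln n-\ln\ln n\to\infty$ \cite{KS}. Angluin and Valiant \cite{AV} find a HC in nearly linear sequential time when $np\ge c\ln n$ for a large constant $c$. We ask how many rounds the nodes need when the random graph is itself the communication network and messages are short.

Chatterjee, Fathi, Pandurangan and Pham \cite{CFPP} showed that $\tilde O(n^\delta)$ rounds suffice for $p=c\ln n/n^\delta$, where $0<\delta\le1$ and $c$ is large.\footnote{$\tilde O$ suppresses powers of $\log n$. The base of $\log$ is $2$, and $\log^* n$ is the number of times $\log$ must be applied to $n$ to reach a value at most $1$.} Their algorithm is \emph{fully-distributed}, meaning that each node uses $o(n)$ memory. Two improvements followed. Turau \cite{Turau} obtained $O(\log n)$ rounds for $p\ge(\log n)^{3/2}/\sqrt n$. Ghaffari and Li \cite[Corollary 6]{GL} obtained $2^{O(\sqrt{\log n})}$ rounds by simulating a parallel algorithm. They work in the model where each node picks $C\log n$ random neighbors, which covers $G(n,p)$ when $np$ is at least a large multiple of $\log n$. To our knowledge these are the best bounds to date. In particular, no polylogarithmic bound was stated for any $\delta>1/2$.

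In this paper we bring the running time down to almost a constant for every fixed $\delta<1$. Our results are the following.
\begin{itemize}
\item For $p\ge300\ln n/\sqrt n$, a HC can be found in $O(1)$ rounds (Theorem~\ref{thm:dense}). This includes the whole range of \cite{Turau}.
\item For $np\ge2^{150\sqrt{\log n}}$, a HC can be found in $2^{O(\log n/\log(np))}\log\log^* n$ rounds (Theorem~\ref{thm:main}, the main result). This is $O(\log\log^* n)$ for every fixed $\delta<1$. It is polylogarithmic for $np\ge n^{1/\log\log n}$, and it beats \cite{GL} whenever $\log(np)=\omega(\sqrt{\log n})$.
\item For $np\ge2$, success probability $2/3$ requires $\frac{\ln n}{2\ln(np)}-O(1)$ rounds, even with unbounded messages (Theorem~\ref{thm:lower}). Lower bounds on random graphs were asked for in \cite{CFPP}.
\end{itemize}
Both algorithms succeed with probability $1-O(1/n)$, taken over the graph and the random choices of the nodes. They use $\tilde O(np)$ memory per node, so they are fully-distributed for $\delta>0$. The results are asymptotic, and the constants in Theorem~\ref{thm:main} are very large.

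The model is fixed in Section~\ref{sec:model}, and Section~\ref{sec:related} lists the earlier ideas that we use. Section~\ref{sec:alg} contains the algorithms, Section~\ref{sec:lower} the lower bound, and Section~\ref{sec:conc} some open questions.

\subsection{Distributed Computing Model}\label{sec:model}

We use the synchronous CONGEST model on $G=(V,E)\sim G(n,p)$. A \emph{word} has $O(\log n)$ bits, and in one round a node may send one word to each neighbor. Nodes have distinct one-word identifiers (IDs), which are arbitrary but fixed before the edges are drawn. Each node knows $n$, $p$ and the IDs of its neighbors, and has private randomness. It must output its two neighbors on the cycle. Our algorithms follow a fixed schedule and fail if a step does not finish in its allotted time or memory. We assume that $n$ is large.

An event holds \emph{with overwhelming probability} (wop) if it fails with probability $e^{-\Omega(\log^2n)}$. We take union bounds over polynomially many such events without comment. If $Y$ is Poisson or a sum of independent indicators, the Chernoff bounds give
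\[
\Pr(|Y-EY|\ge\eta EY)\le2e^{-\eta^2EY/3}\quad(0<\eta\le1),
\]
and $\Pr(Y\ge2\mu)\le e^{-\mu/3}$ for every $\mu\ge EY$. We also use McDiarmid's inequality: if $Y$ is a function of $F$ independent variables, each of which can change it by at most $1$, then $\Pr(Y\le EY-t)\le e^{-2t^2/F}$.

\subsection{Other Related Work}\label{sec:related}

The first distributed algorithm for the problem, by Levy, Louchard and Petit \cite{LLP}, takes $O(n^{3/4+\epsilon})$ expected rounds for $p=\omega(\sqrt{\log n}/n^{1/4})$. Turau's algorithm needs only logarithmic memory, which is less than ours, and it has been adapted to anonymous networks \cite{RVZ}. On a PRAM, MacKenzie and Stout \cite{MS} achieve $O(\log^* n)$ expected time for constant $p$.

Our first algorithm keeps the random partition, the bridges and the idea of upcasting from \cite{CFPP}. Our second algorithm follows the absorbing method of R\"odl, Ruci\'nski and Szemer\'edi \cite{RRS}, as applied to random graphs and hypergraphs in \cite{KO,ABKP,NS}. The absorber that we use is Montgomery's \cite[Lemma 4.1]{Mont}. Routing through a random hierarchy is due to Ghaffari, Kuhn and Su \cite{GKS}, and building each level by pairing links of the level below is due to Ghaffari and Li \cite{GL}. Letting the number of attempts grow like a tower is a known route to $O(\log^* n)$ bounds \cite{SW,LW11}, and simulating a local algorithm by doubling neighborhoods comes from \cite{LW10}.

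The new ingredient is a version of the hierarchy that has no logarithmic overhead and whose routes are, up to a negligible error, independent with an explicit distribution. This lets us use the routes as parts of the Hamiltonian cycle. We can then join linearly many prescribed pairs by node-disjoint paths in $O(\log\log^* n)$ rounds when $\delta<1$ is fixed.

\section{Fully-Distributed Algorithms}\label{sec:alg}

Section~\ref{sec:dense} treats $p\ge300\ln n/\sqrt n$. There a random part with $\sqrt n$ nodes is Hamiltonian, and one node has enough bandwidth to learn a sparse copy of the part in $O(1)$ rounds.

For $\delta>1/2$, a Hamiltonian random part is much larger than the degree of a node, so this approach fails. Covering the graph by arbitrary cycles and merging them is also difficult, because a node cannot quickly tell which cycle it is on. In Section~\ref{sec:sparse} we therefore cover the graph by paths whose ends know each other, choose a cyclic order of these paths, and only then connect them in that order. The result is a single cycle by construction.

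\subsection{The Algorithm for $p\ge\frac{c\ln n}{\sqrt n}$}\label{sec:dense}

\subsubsection{High-Level Description of RHC}
Let $c=300$. The \emph{Relay Hamiltonian Cycle} algorithm (RHC) first discards edges independently, so that we may assume $p=c\ln n/\sqrt n$. It then runs four steps.
\begin{enumerate}
\item Every node picks one of $\lfloor\sqrt n\rfloor$ colors at random and announces it. Let $V_i$ be the class of color $i$, and let its \emph{leader} $\lambda_i$ be its node of least ID. Every node sends each neighbor $v$ the least ID among its own neighbors of $v$'s color. Node $v$ takes the least ID it receives as its leader, and the leaders announce themselves.
\item For every $i$, each neighbor $w\notin V_i$ of $\lambda_i$ picks a uniformly random neighbor $v\in V_i\setminus\{\lambda_i\}$, if it has one. It becomes a \emph{relay} between $v$ and $\lambda_i$.
\item Through its relays, each $v\in V_i$ sends $\lambda_i$ the list of its neighbors in $V_i$. The leader computes a HC $C_i$ of $G[V_i]$ and tells each node its position and its two neighbors on $C_i$.
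\item All nodes announce their positions. Each node of $V_{i+1}$ sends $\lambda_{i+1}$ the IDs and positions of its neighbors in $V_i$. The leader looks for a \emph{bridge}: an edge $uu'$ of $C_i$ at positions $4t+3,4t+4$ and an edge $ww'$ of $C_{i+1}$ at positions $4t'+1,4t'+2$, such that $uw,u'w'\in E$. It informs $w,w'$, who inform $u,u'$. The edges $uu',ww'$ are replaced by $uw,u'w'$.
\end{enumerate}

\subsubsection{Analysis}

\begin{theorem}\label{thm:dense}
For $p\ge300\ln n/\sqrt n$, RHC finds a Hamiltonian cycle of $G(n,p)$ in $O(1)$ rounds with probability $1-O(1/n)$. Each node uses $\tilde O(np)$ memory.
\end{theorem}

The leaders run the rotation algorithm of \cite{AV}, for which we quote the following bound.

\begin{fact}[{\cite[Theorem 2]{CFPP}}]\label{fact:rot}
If $p\ge86\ln n'/n'$, the rotation algorithm finds a HC of $G(n',p)$ within $7n'\ln n'$ steps with probability $1-O(1/n'^3)$.
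\end{fact}

\begin{proof}[Proof of Theorem~\ref{thm:dense}]
Wop every class has between $\sqrt n/2$ and $2\sqrt n$ nodes. Fix such a coloring. Two nodes have no common neighbor with probability $(1-p^2)^{n-2}$, so wop every node identifies its leader correctly. By the Chernoff bound, with probability $1-O(1/n)$ no node has more than $4c\ln n$ neighbors in one class.

Fix $v\in V_i\setminus\{\lambda_i\}$. By symmetry, a node $w\notin V_i$ becomes a relay of $v$ with probability
\[
p\cdot\frac{1-(1-p)^{|V_i|-1}}{|V_i|-1}\ge\frac p{4\sqrt n}.
\]
These events are independent for different $w$. So $v$ has at least $(c/8)\ln n$ relays in expectation, and at least $(c/16)\ln n$ except with probability $2n^{-c/96}\le2n^{-3}$. The relay paths of one class are edge-disjoint, and an edge can serve only the classes of its two ends. Hence all nodes can exchange $O(\ln n)$ words with their leaders in $O(1)$ rounds, which is all that Steps 3 and 4 need. Apart from its adjacency list, a node stores $\tilde O(\sqrt n)$ words.

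Let $C_i$ be the output of the rotation algorithm on $G[V_i]$. By Fact~\ref{fact:rot}, all $C_i$ are Hamiltonian cycles with probability $1-O(\sqrt n\cdot n^{-3/2})$. They are independent of the edges between classes. Each has at least $\sqrt n/9$ disjoint edges of each of the two types in Step 4. So a bridge between $C_i$ and $C_{i+1}$ is missing with probability at most $(1-p^2)^{n/81}=e^{-\Omega(\log^2n)}$.

Finally, consider the replacements in the order of $i$. The cycle formed from $C_1,\dots,C_i$ still contains $uu'$, since only an edge of the other type can have been removed from $C_i$. The next replacement therefore merges it with $C_{i+1}$.
\end{proof}

\subsection{The Algorithm for $p=\frac{c\ln n}{n^\delta}$}\label{sec:sparse}

Our second algorithm, the \emph{Absorbing Hamiltonian Cycle} algorithm (AHC), needs only $np\ge2^{150\sqrt{\log n}}$. Its parameters are
\[
\beta=\lfloor(np)^{1/20}\rfloor,\quad k=\lfloor\log_\beta n\rfloor-2,\quad\ell=2^{k+1}.
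\]
For fixed $\delta<1$, both $k$ and $\ell$ are bounded. In general $2^{7\sqrt{\log n}}\le\beta\le n^{1/20}$ and $\ell\le2^{\log n/\log\beta}$. Thus $\beta$ exceeds every fixed power of $\log n$, and
\begin{equation}\label{eq:par}
\ell\ge2^{19},\qquad\ell^{49}\le\beta,\qquad\beta^2\le n/\beta^k<\beta^3.
\end{equation}

\subsubsection{High-Level Description of AHC}
Every node picks a uniformly random \emph{label} in $\{1,\dots,\beta\}^k$. Its \emph{address} is its label together with its ID, and fits in a word. Independently, it joins one of three disjoint sets $W_1$, $W_2$, $R$ with probabilities $1/4$, $1/4$, $\ell^{-4}$, and otherwise joins none. We call $R$ the \emph{reservoir}, and we call $V,W_1,W_2,R$ the \emph{hosts}. A \emph{block} is the set of all nodes with a given label, and its \emph{leader} is its node of least ID.

AHC uses two subroutines. \textsc{Route} delivers messages to given addresses. \textsc{Connect}$(W)$ receives \emph{requests} $(s,t)$ with $s,t\notin W$. It joins each $s$ to its $t$ through exactly $\ell$ nodes of $W$, using no node of $W$ twice. The algorithm has three phases.

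\smallskip\noindent\textbf{Phase 1 (absorbers).}
\begin{enumerate}
\item Run \textsc{Connect}$(W_1)$ on the requests $(r,r)$, $r\in R$. This gives each $r$ a cycle $r,z_0,z_1,\dots,z_{\ell-1},r$. Call $z_0$ the \emph{entry} of $r$ and $z_{\ell/2}$ its \emph{exit}.
\item Each $r$ reports its entry and exit to its leader, who orders the reservoir nodes of the block.
\item Run \textsc{Connect}$(W_2)$ once, on two kinds of requests. For every $r$ and $1\le i<\ell/2$, request $(z_i,z_{\ell-i})$. For every two consecutive reservoir nodes $r,r'$ of a block, request (exit of $r$, entry of $r'$).
\end{enumerate}
We will see that each block now has an \emph{absorbing path} with fixed ends, which can include or omit each reservoir node of the block.

\smallskip\noindent\textbf{Phase 2 (covering).}
Let $U$ be the set of nodes outside $R$ that lie on none of the connections made in Phase 1. Let $K=\ell^8$.
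\begin{enumerate}
\item Each node of $U$ joins one of the layers $U_1,\dots,U_K$ at random.
\item Repeat $16K^2$ times: for all $i<K$, each node of $U_i$ without a successor proposes to a new random sample from $U_{i+1}$ (Lemma~\ref{lem:sample}). Each node without a predecessor accepts one of the proposals it receives, if any.
\item The accepted edges partition $U$ into directed paths of at most $K$ nodes. The two ends of each path exchange addresses along it.
\end{enumerate}

\smallskip\noindent\textbf{Phase 3 (closing the cycle).}
The \emph{pieces} of a block are its absorbing path and the paths of Phase 2 that start in the block.
\begin{enumerate}
\item Each leader collects the ends of its pieces and orders the pieces, with the absorbing path first. It sends the first node of that path to the leader of the previous block in the cyclic lexicographic order of labels. All pieces are now cyclically ordered.
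\item Run \textsc{Connect}$(R)$ to join the last node of each piece to the first node of the next piece.
\item Each node of $R$ that is still unused is included in the absorbing path of its block.
\end{enumerate}

\subsubsection{The \textsc{Route} algorithm}
Fix a host $W$. For $0\le j\le k$, a \emph{$j$-cell} consists of the nodes of $W$ whose labels have a given prefix of length $j$. The $(k+1)$-cells are the single nodes of $W$. Every $k$-cell has expected size at least $\beta^2/\ell^4$. So wop all $j$-cells with $j\le k$, in all hosts, have $1\pm0.1$ times their expected size. \emph{From now on we fix labels and hosts with this property.} It implies the following.
\begin{itemize}
\item[(C1)] For $j<k$, each $(j+1)$-cell makes up between $0.8/\beta$ and $1.25/\beta$ of its $j$-cell.
\item[(C2)] Each $k$-cell has between $\beta$ and $2\beta^3$ nodes.
\item[(C3)] $|W_1|,|W_2|\ge n/5$ and $0.9n/\ell^4\le|R|\le1.1n/\ell^4$.
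\end{itemize}

The input of \textsc{Route}$(W)$ is a list of pairs $(a,b)$ of nodes of $W$, where $a$ knows the address of $b$. The input is \emph{admissible} if each node occurs at most $\beta^4$ times as $a$ and at most $\beta^4$ times as $b$. The output is a walk from $a$ to $b$ for each pair. A step of a walk may stay at the same node.

A \emph{$j$-link} of $x$ is a walk of $2^j$ steps in $W$ from $x$ to a node of the $j$-cell of $x$, whose address $x$ knows. For each $0\le j\le k$, every node of $W$ holds a \emph{building list} and a \emph{routing list}, each with $D_j=32^{k+1-j}\beta^7$ $j$-links. The $0$-links are single steps to random samples from $W$ (Lemma~\ref{lem:sample}). The algorithm fails if it ever runs out of links.
\begin{enumerate}
\item For $j=0,\dots,k-1$, every node $u$ does the following for each $(j+1)$-cell $C'$ inside its $j$-cell. It draws a Poisson number $N$ with mean $D_j/(8\beta)$, takes the first $2N$ links of its building list that end in $C'$, and pairs consecutive ones. A pair of links from $u$ to $x$ and from $u$ to $y$ becomes a $(j+1)$-link from $x$ through $u$ to $y$, and $u$ sends the address of $y$ to $x$. Every node orders the links it obtains at random, fills its two lists of level $j+1$, and drops the rest.
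\item A pair $(a,b)$ starts at $v_0=a$. For $j=0,\dots,k$, it follows the first unused $j$-link in the routing list of $v_j$ that ends in the $(j+1)$-cell of $b$. The end of this link is $v_{j+1}$, so $v_{k+1}=b$. Pairs at the same node are served in an order fixed by the input.
\end{enumerate}

\subsubsection{The \textsc{Connect} algorithm}
Let $X=\lceil\log n\rceil$, $x_1=1$ and $x_{i+1}=\min(2^{x_i},X)$. Let $I$ be the first index with $x_I=X$. Then $I=O(\log^* n)$, $I\le X$, and $\sum_{i\le I}x_i\le X^2$. \textsc{Connect}$(W)$ has two steps.
\begin{enumerate}
\item Each request $(s,t)$ creates $x_i$ \emph{candidates} for each trial $i\le I$. For one candidate, $s$ takes a new sample $a$ from $W$ and $t$ takes a new sample $b$ from $W$. The candidate is the walk from $a$ to $b$ returned by \textsc{Route}$(W)$, which is called once for all candidates.
\item All requests are initially \emph{active}. In trial $i=1,\dots,I$, a trial-$i$ candidate of an active request is \emph{good} if it repeats no node, avoids all candidates accepted in earlier trials, and avoids all trial-$i$ candidates of active requests whose source $s$ has a smaller ID. At the end of the trial, each active request with a good candidate accepts its first one and becomes inactive.
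\end{enumerate}
Step 2 defines the output. The proof of Lemma~\ref{lem:connect} shows how to compute it quickly.

\subsubsection{Analysis}
The main theorem is stated first. We then analyze the subroutines and the phases.

\begin{theorem}\label{thm:main}
For $np\ge2^{150\sqrt{\log n}}$, AHC finds a Hamiltonian cycle of $G(n,p)$ with probability $1-O(1/n)$ in
\[
2^{O(\log n/\log(np))}\cdot\log\log^* n
\]
rounds. Each node stores $O(np)$ words.
\end{theorem}

\begin{corollary}
For fixed $0<\delta<1$ and $c>0$ and $p=c\ln n/n^\delta$, AHC is fully-distributed and finds a Hamiltonian cycle with probability $1-O(1/n)$ in $2^{O(1/(1-\delta))}\log\log^* n$ rounds.
\end{corollary}

The random graph enters the analysis only through the next lemma, whose first step is the orientation trick of \cite{AV}.

\begin{lemma}\label{lem:sample}
In $O(1)$ rounds every node $v$ can produce $\beta^{10}$ \emph{samples}, each of which is $v$ or a neighbor of $v$. The samples of all nodes can be coupled with independent uniform elements of $V$ so that they all agree wop. With probability $1-O(1/n)$, each edge carries at most $10$ samples and each node is sampled at most $2\beta^{10}$ times.
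\end{lemma}

\begin{proof}
Let $q=1-\sqrt{1-p}\ge p/2$. For each edge $uv$, the end of smaller ID replaces it by the arc $u\to v$, by the arc $v\to u$, or by both, with probabilities $q(1-q)/p$, $q(1-q)/p$ and $q^2/p$. All possible arcs are then present independently with probability $q$. As $np\ge\beta^{20}$, wop all out-degrees are at least $\beta^{10}$.

Each node orders its out-neighbors at random. Given the out-degrees, these lists are independent uniform sequences of distinct other nodes. Suppose that $v$ has so far sampled $h$ distinct nodes other than itself. With probability $(h+1)/n$, its next sample is uniform among these nodes and $v$. Otherwise it is the next node of the list. This sample is uniform on $V$ given all earlier ones.

Among independent uniform samples, a given node samples another given node six times with probability at most $(\beta^{10}/n)^6\le n^{-3}$. A union bound gives the claim on edges, and the Chernoff bound gives the claim on nodes.
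\end{proof}

We now treat the samples as independent and uniform. The last statement of the lemma affects only time and memory, so we add its failure probability once and never condition on it.

The samples of each node are split into $\beta$ \emph{batches} of size $\beta^9$. Each call to \textsc{Route}, and each other step that needs samples, opens a new batch. The batch is therefore independent of the input of that step. Only $O(\log^* n)$ batches will be opened. To sample from a set $S$ that is fixed before the batch is opened, a node keeps those samples that lie in $S$, which it learns in one round. They are independent and uniform on $S$. If $|S|\ge2n/\beta$, then wop there are at least $\beta^8$ of them. This applies to every host and supplies the $2D_0=2\ell^5\beta^7$ links of level $0$.

\smallskip\noindent\textbf{Analysis of \textsc{Route}.}
The walks have the following distribution.

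\begin{definition}\label{def:pi}
Let $\Pi_0(x,y)$ be the sequence $x,y$. For $j<k$ and $x,y$ in one $(j+1)$-cell, form $\Pi_{j+1}(x,y)$ by choosing a \emph{midpoint} $u$ uniformly in their $j$-cell and joining the reverse of $\Pi_j(u,x)$ to an independent $\Pi_j(u,y)$. For $a,b\in W$, form $\Pi(a,b)$ by setting $v_0=a$, choosing $v_j$ independently and uniformly in the $j$-cell of $b$ for $1\le j\le k+1$, and joining independent sequences $\Pi_j(v_j,v_{j+1})$ for $0\le j\le k$.
\end{definition}

The sequence $\Pi(a,b)$ has $\sum_{j=0}^k2^j=\ell-1$ steps, and hence $\ell$ entries.

\begin{lemma}\label{lem:route}
On an admissible input, \textsc{Route}$(W)$ takes $O(\ell)$ rounds and succeeds wop. Its walks can be coupled with independent sequences $\Pi(a,b)$, one for each pair, so that they all agree wop. Wop every node also learns the addresses of all nodes of its $k$-cell.
\end{lemma}

\begin{proof}
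Consider an ideal process that never runs out of links. In it, every list of $j$-links of a node $x$ is extended to an infinite list by independent fictitious links. Each of them has an end $y$ uniform in the $j$-cell of $x$ and is distributed as $\Pi_j(x,y)$.

\emph{The links.} We claim that in the ideal process all listed $j$-links have this distribution, and are independent of each other and of the routing lists of lower levels. This is true for $j=0$. Assume it for some $j<k$, and let $u$ lie in the $j$-cell $C$. Splitting the building list of $u$ according to the cell $C'$ of the end gives independent sequences of independent links. So $u$ creates for $C'$ a Poisson number of independent links. Each has uniform independent ends $x,y\in C'$, and its halves are distributed as $\Pi_j(u,x)$ and $\Pi_j(u,y)$.

By the splitting property of the Poisson distribution, the numbers of copies of the possible new links are independent Poisson variables. The expected number of links with start $x$, midpoint $u$ and end $y$ is $D_j/(8\beta|C'|^2)$, which is the same for all $u\in C$ and $y\in C'$. Hence different nodes $x$ obtain independent collections of links. Given its size, the collection of $x$ in random order is a sequence of independent links, each with a uniform end $y\in C'$ and distribution $\Pi_{j+1}(x,y)$. Only building lists were used, so the claim holds for $j+1$.

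\emph{The walks.} In Step 2, the pairs at $v_j$ take distinct terms of the subsequence of its routing list that ends in the required cell. The input and the lower levels determine which term each pair takes. By the claim, given the lower levels, the links taken are independent, end uniformly in the required cells, and are distributed as $\Pi_j$. So the ideal walks are independent and distributed as $\Pi(a,b)$.

\emph{No shortage.} It remains to show that wop no fictitious link is used, since the two processes then agree. We check three counts with the Chernoff bounds. Here $C$ is a $j$-cell and $C'\subseteq C$ is a $(j+1)$-cell.
\begin{itemize}
\item Let $j<k$ and $u\in C$. By (C1), wop at least $D_j/(2\beta)$ of the first $D_j$ building links of $u$ end in $C'$. Wop also $2N\le D_j/(2\beta)$.
\item Let $j<k$. A node of $C'$ obtains a Poisson number of links with mean $|C|D_j/(8\beta|C'|)\ge D_j/10$. Wop it obtains at least $D_j/16=2D_{j+1}$.
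\item Let $j\le k$ and $v\in C$. By (C1) and (C2), the expected number of the first $D_j$ routing links of $v$ that end in $C'$ is at least $D_k/(2\beta^3)=16\beta^4$. Wop there are at least $2\beta^4$. If $j=0$, at most $\beta^4$ pairs ask for them. If $j\ge1$, at most $\beta^4|C'|$ pairs have $b\in C'$, and each has $v_j=v$ independently with probability $1/|C|$. So wop at most $2\beta^4$ pairs ask for them.
\end{itemize}
The case $j=k$ of the last count shows that every node has a link to each node of its $k$-cell.

\emph{Time.} A $j$-link consists of $2^j$ samples, and no sample belongs to two $j$-links. A node that joins two links records which two samples it has joined, so words can be forwarded along a link in either direction. Since an edge carries at most $10$ samples, one word crosses every $j$-link simultaneously in $O(2^j)$ rounds. Each level needs $O(1)$ such transmissions, for a total of $O(\ell)$ rounds.
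\end{proof}

In particular, \textsc{Route}$(V)$ delivers messages to known addresses in $O(\ell)$ rounds, as long as every node sends and receives at most $\beta^4$ words. We call this an \emph{exchange}. The label of a block suffices to reach its leader, because the ID is needed only at $v_k$, which knows the whole block.

\smallskip\noindent\textbf{Analysis of \textsc{Connect}.}

\begin{lemma}\label{lem:connect}
Let $W\in\{W_1,W_2,R\}$ and $M=|W|/(32\ell^2)$. Suppose there are at most $M$ requests $(s,t)$, where $s,t\notin W$, possibly $s=t$, and $s$ knows the address of $t$. Suppose that each node occurs at most once as $s$ and at most once as $t$. With probability $1-O(1/n^2)$, \textsc{Connect}$(W)$ finds node-disjoint paths of $\ell$ nodes in $G[W]$, one for each request, whose first node is adjacent to $s$ and whose last node is adjacent to $t$. It takes $O(\ell^2+\ell\log\log^* n)$ rounds.
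\end{lemma}

\begin{proof}
\emph{The candidates.} A node of $W$ is drawn as $a$, or as $b$, at most $MX^2/|W|\le X^2$ times in expectation. So wop the input of \textsc{Route} is admissible. By Lemma~\ref{lem:route}, we may treat the candidates as independent copies of $\Pi(a,b)$, with $a$ and $b$ independent and uniform on $W$.

Generate the entries of a candidate in the order $a,b,v_1,\dots,v_k$, followed by the midpoints in the order of the recursion. Given the earlier entries, each entry after $b$ is uniform in the $j$-cell of a specified earlier entry, for a specified $j\le k$. Resampling a uniform node of $W$ within its cell gives a uniform node of $W$. Hence every entry is uniform on $W$. By (C2), a candidate repeats a node with probability at most $\ell^2/\beta\le1/16$. So for a fixed set $S$ with $|S|\le2\ell M$, a candidate repeats a node or meets $S$ with probability at most
\begin{equation}\label{eq:bad}
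\frac1{16}+\frac{\ell|S|}{|W|}\le\frac18.
\end{equation}

\emph{The trials.} An accepted candidate repeats no node, so it is a path of $G[W]$. Its ends are samples of $s$ and $t$, and are adjacent to them because $s,t\notin W$. Accepted candidates are disjoint by the definition of a good candidate.

Let $m_i$ be the number of requests that are active in trial $i$. We show by induction that wop $m_i\le M/x_i$. This holds for $i=1$. Assume it for $i$, and reveal the trial-$i$ candidates of the active requests in increasing order of ID. When we reach a request, the set that it must avoid is already determined and has at most $\ell M+\ell m_ix_i\le2\ell M$ nodes. By \eqref{eq:bad}, the request stays active with conditional probability at most $8^{-x_i}$.

For $i<I$, the number $m_{i+1}$ is therefore dominated by a binomial variable with mean at most $M8^{-x_i}\le M/(2x_{i+1})$. By (C3) and \eqref{eq:par}, $M/X\ge\sqrt n$. Hence wop $m_{i+1}\le M/x_{i+1}$. In the last trial, some request stays active with probability at most $n8^{-X}\le n^{-2}$.

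\emph{Time.} Each $a$ learns its $b$ through $s$ in $O(1)$ exchanges. After \textsc{Route}, the $\ell$ addresses on a candidate are sent back along it and then to $s$, in $O(\ell^2)$ rounds.

Two requests are neighbors in the \emph{conflict graph} if some of their candidates intersect. A node lies on at most $MX^2\ell/|W|\le X^2$ candidates in expectation, and wop on at most $2X^2$. So the conflict graph has maximum degree at most $\Delta=2\ell X^4$. Each source learns its neighbors in two exchanges: it sends its address to the nodes on its candidates, and they return all addresses they received.

The state of a request after trial $i$ is determined by the IDs, the candidates and the previous states of itself and its neighbors. We distinguish two cases.

If $k>\log\log n$, we run the trials one by one. Each takes one exchange with $O(\Delta\ell X^2)\le\beta$ words per node. As $I\le X\le\ell$, this costs $O(\ell^2)$ rounds.

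If $k\le\log\log n$, we use that the output of a request is determined by its ball of radius $I$ in the conflict graph. The description of a ball includes addresses and candidates. One exchange gives every source its ball of radius $1$. If every source sends its ball of radius $\rho$ to all sources in that ball, each learns its ball of radius $2\rho$. After $\lceil\log I\rceil$ such steps, every source computes its output locally. Here $\ell\le2\log n$, so in one step a node sends and receives
\[
\Delta^{O(I)}=2^{O(\log\log n\cdot\log^* n)}\le n^{1/(k+3)}\le\beta
\]
words. Each step is thus one exchange, and the cost is $O(\ell\log\log^* n)$ rounds.

One more exchange tells $t$ and the nodes of the accepted path their neighbors on the connection.
\end{proof}

\smallskip\noindent\textbf{Analysis of Phase 1.}
The two traversals below are those of Montgomery's absorber \cite{Mont}.

\begin{lemma}\label{lem:ph1}
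Phase 1 succeeds with probability $1-O(1/n^2)$. It gives every block $B$ a set $A_B\subseteq W_1\cup W_2$ and two ends in $A_B$ with the following property. For every $R'\subseteq R\cap B$, some path between these ends has node set $A_B\cup R'$. The sets $A_B$, $R$ and $U$ partition $V$, and $|U|\ge n/2$.
\end{lemma}

\begin{proof}
By (C3), each of the two calls has at most $\ell|R|/2\le n/\ell^3\le n/(160\ell^2)$ requests. The nodes in the requests lie in $R$ for the first call, and are distinct nodes of $W_1$ for the second. The addresses needed are distributed by the reservoir nodes and the leaders in $O(1)$ exchanges, since a block has at most $2\beta^3$ nodes. So Lemma~\ref{lem:connect} applies to both calls.

Fix $r\in R$. Write $h=\ell/2$ and $z_{-i}=z_{\ell-i}$, and let $Q_i$ be the connection between $z_i$ and $z_{-i}$. Consider the two sequences
\begin{align*}
&z_0,\ \ z_1Q_1z_{-1},\ \ z_{-2}Q_2z_2,\ \ z_3Q_3z_{-3},\ \dots,\ z_h,\\
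&z_0,\ r,\ \ z_{-1}Q_1z_1,\ \ z_2Q_2z_{-2},\ \ z_{-3}Q_3z_3,\ \dots,\ z_h.
\end{align*}
Each traverses $Q_1,\dots,Q_{h-1}$ in alternating directions, and every comma stands for an edge of the cycle of $r$. The last step is possible because $z_h$ is adjacent to both ends of $Q_{h-1}$. So both are paths from the entry to the exit. Both contain all $z_i$ and all $Q_i$, and only the second contains $r$.

Every block meets $R$ by (C2). Joining these paths by the connections from exits to entries gives the absorbing path of the block, and the choice for each $r$ is free. Let $A_B$ be its set of nodes outside $R$. Each $r$ accounts for at most $1+\ell+h\ell\le\ell^2$ nodes, so $|U|\ge n-1.1n/\ell^2\ge n/2$.
\end{proof}

\smallskip\noindent\textbf{Analysis of Phase 2.}

\begin{lemma}\label{lem:ph2}
Phase 2 takes $O(\ell^{16})$ rounds and wop partitions $U$ into at most $n/\ell^7$ paths, where a single node counts as a path.
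\end{lemma}

\begin{proof}
Each repetition takes $O(1)$ rounds, which gives the time bound. Let $N=|U|/K$. By \eqref{eq:par}, $N/K^4\ge n/(2\ell^{40})\ge\sqrt n$. So wop every layer has $(1\pm1/K)N$ nodes. This is more than $2n/\beta$, so one batch supplies the $16K^2\le\beta^8$ samples that a node needs.

Fix $i<K$. Call a node of $U_i$ \emph{free} if it has no successor, and a node of $U_{i+1}$ \emph{free} if it has no predecessor. Let $F$ be the smaller of the two numbers of free nodes before some repetition, and suppose that $F\ge N/K$. Fix $F$ free nodes of $U_i$. As $F\le2N$, their proposals hit a given node of $U_{i+1}$ with probability at least
\[
1-\Bigl(1-\frac1{2N}\Bigr)^F\ge\frac F{4N}.
\]
The expected number of free nodes hit is at least $F^2/(4N)\ge N/(4K^2)$. By McDiarmid's inequality, at least $N/(8K^2)$ are hit, except with probability $e^{-N/(64K^4)}$. Each of them gains a predecessor.

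This cannot happen in all $16K^2$ repetitions, because $|U_{i+1}|<2N$. So wop $F<N/K$ at the end. The two numbers of free nodes differ by at most $2N/K$, so at most $3N/K$ paths start in $U_{i+1}$. The number of paths is at most $|U_1|+3N\le5n/K\le n/\ell^7$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Suppose that Phases 1 and 2 succeed. The number of pieces in Phase 3 is at most
\[
\frac n{\ell^7}+\beta^k\le\frac{2n}{\ell^7}\le\frac{|R|}{32\ell^2}.
\]
Their ends lie outside $R$, and each node is the first node of at most one piece and the last node of at most one piece. A leader handles $O(\beta^3)$ words, so the requests are set up in $O(1)$ exchanges. By Lemma~\ref{lem:connect}, they are all served by disjoint paths in $R$ with probability $1-O(1/n^2)$.

The pieces and these paths form a single cycle, since the requests follow one cyclic order. It contains every node except the unused nodes of $R$. By Lemma~\ref{lem:ph1}, the absorbing paths can include exactly those nodes without changing their ends. This gives a Hamiltonian cycle. In one exchange each $r$ tells $z_0,\dots,z_{\ell-1}$ which traversal applies, after which every node knows its two neighbors on the cycle.

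The failure probabilities add up to $O(1/n)$. The running time is $O(\ell^{16}+\ell\log\log^* n)$, and $\ell=2^{O(\log n/\log(np))}$. A node stores $O(1)$ words for each incident edge, and wop it has $O(np)$ such edges. Its samples, links and messages take another $O(\beta^{10})=O(\sqrt{np})$ words.
\end{proof}

\section{A Lower Bound}\label{sec:lower}

We now show that the running time must grow as $\delta$ approaches $1$. The proof is an indistinguishability argument. If the edges at one node are redrawn, the output has to change along an entire cycle, but the neighborhood of that node is typically a tree.

\begin{theorem}\label{thm:lower}
Let $d=np\ge2$. If an $r$-round algorithm finds a Hamiltonian cycle of $G(n,p)$ with probability at least $2/3$, then
\[
r\ge\frac{\ln n-8}{2\ln d}-\frac32.
\]
This holds even with unbounded messages, shared randomness, and knowledge of the number of edges.
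\end{theorem}

\begin{proof}
Fix a node $v$, and let $N$ be its set of neighbors in $G\sim G(n,p)$. Obtain $G'$ by replacing $N$ with a uniformly random set $N'\subseteq V\setminus\{v\}$ of the same size. Then $G'\sim G(n,p)$, the two graphs have equally many edges, and $S=N\cup N'$ is independent of $G-v$.

Run the algorithm on both graphs with the same random bits. By Markov's inequality, $|N|>6d$ has probability at most $1/6$. So with probability at least $1/6$, we have $|N|\le6d$ and the two runs return Hamiltonian cycles $H$ and $H'$.

Suppose that this happens and that $N\cap N'=\emptyset$. The symmetric difference of $H$ and $H'$ has even degrees and has edges at $v$, so it contains a cycle through $v$. Every node of this cycle has different outputs in the two runs. The initial states differ only on $S\cup\{v\}$. Hence each node of the cycle other than $v$ is within distance $r$ of $S$ in $G-v$.

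Deleting $v$ from the cycle leaves a path between two distinct nodes of $S$. Assign to each node of the path a nearest node of $S$ in $G-v$. The assignment changes along some edge. So two distinct nodes of $S$ are within distance $2r+1$ in $G-v$.

Given $|N|\le6d$, the sets $N$ and $N'$ intersect with probability at most $36d^2/(n-1)\le72d^2/n$. Two fixed nodes are within distance $2r+1$ in $G-v$ with probability at most $\sum_{j=1}^{2r+1}n^{j-1}p^j\le2d^{2r+1}/n$, and $S$ contains at most $72d^2$ pairs. Therefore $1/6\le216\,d^{2r+3}/n$. Taking logarithms and using $\ln1296<8$ gives the bound.
\end{proof}

For $p=c\ln n/n^\delta$, the bound is $\frac1{2(1-\delta)}-\frac32-o(1)$ rounds if $\delta<1$, and $\Omega(\log n/\log\log n)$ rounds if $\delta=1$.

\section{Conclusion}\label{sec:conc}

For $p=c\ln n/n^\delta$ with fixed $0<\delta<1$, a fully-distributed algorithm finds a Hamiltonian cycle of $G(n,p)$ in $O(\log\log^* n)$ rounds. For $p\ge300\ln n/\sqrt n$, a constant number of rounds is enough.

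We leave three questions open. First, do $O(1)$ rounds suffice for every fixed $\delta<1$? In AHC, only the selection of disjoint candidates takes longer. Second, what is the right dependence on $1/(1-\delta)$? Our upper bound is exponential, because links double in length at each level, while our lower bound is linear. Third, is there a polylogarithmic algorithm for $\delta=1$? Theorem~\ref{thm:main} does not apply there, and the gap between Theorem~\ref{thm:lower} and the $2^{O(\sqrt{\log n})}$ bound of \cite{GL} remains.

\end{document}
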